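# The smallest closures of utilisation scheduling policies

Claude

*Autonomous unpublished manuscript*

**Abstract:** A policy that shares a resource among non-preemptable threads is evaluated and verified over its closure, the set of wrapped utilisation states that it can reach. We ask how small a closure can be. Let there be $n$ threads with bounded integer run-times, worst cases $\beta_a\le\beta$, and a rational utilisation target. We construct a scheduler whose total deviation from the target never exceeds $\frac12\sum_a\beta_a+O(\beta\log n)$. When all worst cases equal $\beta$, we show that the best guarantee for the hardest target is $\beta(n/2+\Theta(\log n))$. For unit run-times, this determines the second-order term of the chairman assignment problem in the 1-norm. If the possible run-times of each thread have greatest common divisor one, then no target admits a guarantee below $\sum_a\lfloor\beta_a/2\rfloor-\beta/2$. Under that condition we also find the exact minimum number of states in a closure, and show that stride scheduling attains it.

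**Keywords:** proportional-share scheduling; wrapped state model; verification; chairman assignment; rotor routing.

## 1 Introduction

A system that runs without supervision needs guarantees that hold on every execution. When threads cannot be preempted and their run-times vary, one such guarantee is that resource usage never strays far from a specified set of shares.

Glaubius et al. (2009) model this problem as a Markov decision process whose penalty is the 1-norm distance from a target utilisation ray. They wrap the state space along the ray, and their expanding state policy iteration (ESPI) algorithm evaluates each policy on its *closure*, the states reachable under it. To show that a closure is finite, they enclose it in a *tube* around the ray.

A closure therefore has two natural sizes. Its cardinality is the number of states that ESPI or an explicit-state model checker must enumerate. Its radius is the best bound on deviation that verification can certify. We ask how small each can be made by the choice of policy.

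### 1.1 Limitations of existing approaches

The finiteness argument does not identify either minimum. Nor does maximising expected discounted reward, which gives little weight to late or unlikely states.

Classical fair schedulers bound each thread's deviation by about one worst-case run-time $\beta$. Adding these bounds gives a radius of about $n\beta$. The harmonic invariant for the rule that serves the most underutilised thread (Adler et al., 2003) bounds the sum of the $j$ largest lags by $\beta(1+j\ln(n/j))$. This gives $(2/e+o(1))n\beta\approx0.74\,n\beta$, the best general bound that we can extract from earlier work.

### 1.2 Solution approach

Section 3 sets out the model. We call a workload *aperiodic* if each thread's possible run-times have greatest common divisor one.

Section 4 treats cardinality. For an aperiodic workload with target $u$ and period $k$, the smallest closure has exactly $k\sum_a u_a\prod_{b\ne a}\beta_b$ states.

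Section 5 contains our main contribution, a scheduler with radius $\frac12\sum_a\beta_a+O(\beta\log n)$ for every target. It routes each decision through a network of small stride schedulers. One flow on this network realises the target. A second flow, which does not depend on the sizes of the shares, gives an energy identity that limits how the local errors can add up.

Section 6 gives the lower bounds. For aperiodic workloads with even worst cases, the leading term is correct for every target. For equal worst cases, some targets also force the logarithmic term. Section 7 discusses consequences, and Section 8 lists open problems.

## 2 Related work

### 2.1 Deviation bounds

With unit run-times, bounding the largest single deviation is the chairman assignment problem, whose worst-case answer is $1-1/(2n-2)$ (Tijdeman, 1980). Recent work treats its dynamics (Berthé et al., 2024), a weighted version (Liu and Reis, 2025) and the greedy rule (Conze et al., 2026). Coppersmith et al. (2011) treat shares that change online. Per-thread bounds for variable run-times are given by Bennett and Zhang (1996) and Stoica et al. (1996).

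Total deviation has been studied mainly in an averaged sense. Kubiak and Sethi (1991) minimise its sum over time for unit run-times. The apportionment lotteries of Gölz et al. (2022) have expected total deviation at most $n/2$ at each fixed time, which does not give one schedule that is good at all times. We know of no earlier sharp bound on the maximum over time of the sum over threads.

Reducing the state kept by fair schedulers is an established concern (Kompella and Varghese, 2004), but we know of no earlier exact count.

### 2.2 Scheduling and routing techniques

Stride scheduling and its arrangement in trees are due to Waldspurger and Weihl (1995). Our Lemma 3 adapts the harmonic-function bound for rotor and stack walks of Holroyd and Propp (2010, Theorem 12) to runs of unknown length. Sums of differences over edges, and their quadratic analogues, also appear in load balancing (Rabani et al., 1998; Sauerwald and Sun, 2012). The chain at the centre of our network was suggested by nearest-plane rounding (Babai, 1986). What we add is a network for which these tools give the sharp leading constant and the correct order of the remainder.

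## 3 Scheduling model

### 3.1 System model

We use the model of Glaubius et al. (2009). There are $n\ge2$ threads. A dispatched thread $a$ holds the resource for a positive integer time, drawn independently from a distribution $P_a$ whose largest possible value is $\beta_a$. We write

$$\beta=\max_a\beta_a,\qquad B=\sum_a\beta_a,\qquad H_n=\sum_{j=1}^n\frac1j .$$

The state $x\in\mathbb Z_+^n$ records the time used by each thread, and starts at $0$. The target $u$ has positive rational components that sum to one. The *deviation* of $x$ is

$$z(x)=x-\|x\|_1u .$$

Its components sum to zero, so its positive and negative parts each have total $\|z\|_1/2$.

The *period* $k$ is the least positive integer for which $m=ku$ is an integer vector. A *wrapped state* is a class of states modulo $m$. The deviation is constant on each class.

### 3.2 Closures and tubes

A *policy* $\pi$ assigns a thread to each wrapped state. Its closure $C_\pi$ is the set of wrapped states reached from $0$ with positive probability. The tube $T_\rho$ is the set of wrapped states with $\|z\|_1\le\rho$. We study

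$$N^*=\min_\pi|C_\pi|,\qquad \rho^*=\inf\{\rho: C_\pi\subseteq T_\rho\text{ for some }\pi\}.$$

Neither quantity changes if we allow a *scheduler* that has memory or randomises.

**Lemma 1:** *If $S$ is the set of wrapped states reachable under a scheduler, then some policy has $C_\pi\subseteq S$.*

*Proof:* For each $x\in S$, let $\pi(x)$ be a thread that the scheduler dispatches with positive probability after some possible history ending in $x$. Run-times are independent of the history, so every successor of $x$ under $\pi(x)$ is in $S$. Also $0\in S$. ∎

Two of our lower bounds use the fact that the run-times can trap the system in any residue class.

**Lemma 2:** *Let the workload be aperiodic, let $\pi$ have bounded deviation, and let $r\in\mathbb Z^n$. There is a trajectory of $\pi$, every prefix of which has positive probability, such that from some point on each run of each thread $a$ lasts $\beta_a$ and $x_a\equiv r_a\pmod{\beta_a}$.*

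*Proof:* The support of $P_a$ generates the finite group $\mathbb Z/\beta_a\mathbb Z$, so some finite list of possible run-times sums to $r_a$ modulo $\beta_a$. Give thread $a$ these run-times first and $\beta_a$ ever after. Bounded deviation forces every thread to run infinitely often, so every list is eventually used up. ∎

## 4 Closures with fewest states

Trajectories trapped in different residue classes are eventually disjoint, and the closure must have room for all of them. The *stride policy*, which dispatches the thread with least $x_a/u_a$ and breaks ties by index, uses no further states. It is well defined on wrapped states because adding $m$ increases every ratio by $k$.

**Theorem 1:** *For an aperiodic workload,*

$$N^*=\sum_a m_a\prod_{b\ne a}\beta_b, \tag{1}$$

*and the stride policy attains this minimum.*

*Proof:* Let $C_\pi$ be finite, so that the deviation is bounded. A wrapped state has at most one representative in any $k$ consecutive values of $\|x\|_1$. Hence at most $|C_\pi|L/k+O(1)$ unwrapped states with $\|x\|_1\le L$ are reachable, as $L\to\infty$.

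Apply Lemma 2 to each of the $\prod_b\beta_b$ residue classes. By time $L$, the resulting trajectory has given thread $a$ time $u_aL+O(1)$. It has therefore visited $L\sum_au_a/\beta_a+O(1)$ distinct states of its own class. Summing over the classes gives

$$|C_\pi|/k\ \ge\ \Big(\prod_b\beta_b\Big)\sum_au_a/\beta_a ,$$

which is the lower bound in Equation (1).

For the upper bound, order the pairs $(a,i)$, $i\in\mathbb Z$, by $i/u_a$ and then by $a$. The stride policy dispatches the thread whose pair $(a,x_a)$ comes first. It maintains

$$(b,x_b-\beta_b)\prec(a,x_a)\quad\text{for all }a,b. \tag{2}$$

Indeed, this holds at $0$. When $b$ runs, its new left-hand pair is no later than its old pair $(b,x_b)$, which was first, and its right-hand pair moves strictly later.

Now count the wrapped states that satisfy (2) and dispatch $a$. Translating by a multiple of $m$, we may assume $0\le x_a<m_a$. For each $b\ne a$, the condition $(b,x_b-\beta_b)\prec(a,x_a)\prec(b,x_b)$ leaves exactly $\beta_b$ values of $x_b$. Summing over $a$ gives Equation (1). ∎

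## 5 Closures in narrow tubes

It is easy to keep each thread within $\beta_a/2$ of its share of a common virtual clock. The difficulty is that these errors may all have the same sign. The virtual clock then differs from real time by $B/2$, and the radius can double. We avoid this by passing each thread's error on to the threads that run more often.

### 5.1 Dispatch networks

A *dispatch network* is a finite acyclic directed graph with a root, whose sinks are the threads. The edges leaving each other node carry positive probabilities $p_e$ that sum to one. Each edge also carries a bound $\ell_e$, at least as large as the run-time of any thread reachable through it. The network *realises* $u$ if a random walk from the root ends at thread $a$ with probability $u_a$.

Algorithm 1 replaces the random choices by stride scheduling.

**Algorithm 1** Network dispatch

```
y_e := 0 for every edge e
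repeat
    v := root
    while v is not a thread do
        follow an edge e out of v that minimises (y_e + l_e/2) / p_e
    end while
    run thread v and observe its run-time θ
    y_e := y_e + θ for every edge e just followed
```

Given $\sigma\in\mathbb R^n$, let $c(v)$ be the expected value of $\sigma_a$ at the thread $a$ where the random walk from $v$ ends. For an edge $e=(v,v')$, put $\Delta_e=c(v')-c(v)$.

**Lemma 3:** *If the network realises $u$, then after every run of Algorithm 1 and for every $\sigma$,*

$$\langle\sigma,z(x)\rangle\le\frac12\sum_e\ell_e|\Delta_e| .$$

*Proof:* For any two edges $e,f$ leaving a node $v$, possibly equal, we claim that

$$(y_e-\ell_e/2)/p_e\le(y_f+\ell_f/2)/p_f .$$

This holds initially. When $e$ is followed, its new left-hand side is at most its old right-hand side, which was the smallest at $v$. Right-hand sides never decrease, so the claim persists. Consequently there is a number $s_v$ with $|y_e-p_es_v|\le\ell_e/2$ for every $e$ leaving $v$.

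Along a path from the root to thread $a$, the $\Delta_e$ sum to $\sigma_a-\langle\sigma,u\rangle$. Weighting the dispatch paths by their run-times gives $\sum_ey_e\Delta_e=\langle\sigma,z(x)\rangle$. The edges leaving any node satisfy $\sum_ep_e\Delta_e=0$. Therefore

$$\langle\sigma,z(x)\rangle=\sum_v\ \sum_{e\text{ leaving }v}(y_e-p_es_v)\Delta_e ,$$

and the bound follows. ∎

### 5.2 Network construction

In Sections 5.2 and 5.3 we allow $n=1$, and let $\beta$ be any number with $\beta/2<\beta_a\le\beta$ for all $a$. Number the threads so that $g_j=u_j/\beta_j$ is non-increasing, and put $B_j=\beta_1+\dots+\beta_j$. The network has two parts.

*Ladder:* the ladder has nodes $1,\dots,n$. Node $j$ has an *exit edge* to thread $j$, with weight $\beta_j$ and bound $\ell_e=\beta_j$. Every other edge of the network has bound $\beta$.

For $i\ge0$ and $q\ge1$ with $(q+1)2^i\le n$, there is a *ladder edge* $e_{i,q}$ from node $(q+1)2^i$ to node $q2^i$. It *crosses cut $j$* if $q2^i\le j<(q+1)2^i$. Let $\lambda_i=\frac13(\frac23)^i$, so that $\sum_{i\ge0}\lambda_i=1$.

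For $i\ge1$, give $e_{i,q}$ the weight $\lambda_iB_{q2^i}$. For $1\le j<n$, choose the weight of $e_{0,j}$ so that the edges crossing cut $j$ have total weight $B_j$. At most one edge of each level $i$ crosses this cut, and for $i\ge1$ its weight is at most $\lambda_iB_j$. Thus $e_{0,j}$ has weight at least $\lambda_0B_j$. Since $B_j\ge j\beta/2$, the weights $w$ satisfy

$$\frac1{w(e_{i,q})}\le\frac{6}{\beta q}\Big(\frac34\Big)^i\qquad(i\ge0). \tag{3}$$

Let $W_j$ be the total weight leaving node $j$, including its exit edge, and set $p_e=w_e/W_j$ on those edges. Comparing cuts $j$ and $j-1$ shows that

$$\sum_{\text{ladder edges }e\text{ into }j}w_e=W_j\quad(j<n),\qquad W_n=B. \tag{4}$$

The weights therefore form a flow that enters at node $n$ and delivers $\beta_j$ to thread $j$. To deliver $u_j$ instead, we let walks enter at other nodes too. Define

$$\alpha_j=g_jW_j-\sum_{\text{ladder edges }e=(l,j)}g_lw_e .$$

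**Lemma 4:** *The vector $\alpha$ is a probability distribution. A walk that enters the ladder at a node drawn from $\alpha$ ends at thread $j$ with probability $u_j$.*

*Proof:* An edge $(l,j)$ has $l>j$, so $g_l\le g_j$. Equation (4) then gives $\alpha_j\ge0$. Moreover,

$$\sum_j\alpha_j=\sum_jg_jW_j-\sum_lg_l(W_l-\beta_l)=\sum_lu_l=1 .$$

By downward induction on $j$, the walk visits node $j$ with probability $g_jW_j$. It therefore exits there with probability $g_j\beta_j=u_j$. ∎

*Entry tree:* the second part selects the entry node. Its nodes are the integer intervals

$$J_i=[2^i,n],\qquad I_{i,q}=[q2^i,(q+1)2^i)\cap[1,n]\qquad(i\ge0,\ q\ge1).$$

The root is $J_0$. The children of $J_i$ are $I_{i,1}$ and $J_{i+1}$. For $i\ge1$, the children of $I_{i,q}$ are $I_{i-1,2q}$ and $I_{i-1,2q+1}$. The leaf $I_{0,j}$ is ladder node $j$.

The edge from $I$ to a child $I'$ has probability $\alpha(I')/\alpha(I)$. We omit branches of zero mass, but keep the whole ladder. By Lemma 4, the network realises $u$.

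### 5.3 Error bound

The exit edges account for the leading term. The point of the next lemma is that all the edges draw on one quadratic budget. The long ladder edges make the entry tree cheap in terms of that budget.

**Lemma 5:** *For this network and every $\sigma\in\mathbb R^n$,*

$$\sum_e\ell_e|\Delta_e|\le\sqrt{B+8100\,\beta H_n}\ \Big(\sum_j\beta_j\sigma_j^2\Big)^{1/2}.$$

*Proof:* Write $c_j$ for the value of $c$ at ladder node $j$, and put

$$F=\sum_j\beta_j(\sigma_j-c_j)^2,\qquad E=\sum_{\text{ladder edges}}w_e\Delta_e^2 .$$

Since $c_j$ is the weighted mean of the values at the successors of $j$,

$$\beta_j(\sigma_j-c_j)^2+\sum_{e=(j,l)}w_e(c_l-c_j)^2=\beta_j\sigma_j^2+\sum_{e=(j,l)}w_ec_l^2-W_jc_j^2 ,$$

where the sums run over ladder edges. Summing over $j$ and using Equation (4) gives

$$F+E=\sum_j\beta_j\sigma_j^2-Bc_n^2\le\sum_j\beta_j\sigma_j^2 . \tag{5}$$

We now bound each kind of edge in terms of $F$ or $E$.

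*Exit edges:* by Cauchy–Schwarz, $\sum_j\beta_j|\sigma_j-c_j|\le\sqrt{BF}$.

*Ladder edges:* call $1/w_e$ the resistance of $e$. By (3), the resistances sum to at most $24H_n/\beta$. Cauchy–Schwarz gives

$$\sum_{\text{ladder edges}}|\Delta_e|\le\sqrt{24H_nE/\beta}. \tag{6}$$

*Tree edges:* let $\operatorname{osc}(I)=\max_{j,l\in I}|c_j-c_l|$. The value of $c$ at a tree node $I$ is a weighted mean of its children's values, and these are weighted means of the $c_j$ with $j\in I$. Thus the edges leaving $I$, of which there are at most two, have $\sum|\Delta_e|\le\operatorname{osc}(I)$.

Let $E(I)$ be the part of $E$ from edges with both ends in $I$. Suppose that any two nodes of $I$ are joined within $I$ by a simple path of ladder edges, ignoring direction, of total resistance at most $R$. Cauchy–Schwarz along this path gives $\operatorname{osc}(I)^2\le R\,E(I)$.

Take $j\in I_{i,q}$ and clear its last $i$ binary digits, lowest first. This traces a path to $q2^i$ within $I_{i,q}$. For each $l<i$ the path uses at most one edge $e_{l,q'}$, and that edge has $q'\ge q2^{i-l}$. By (3), the path has resistance at most

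$$\frac6{\beta q}\sum_{l<i}\Big(\frac34\Big)^l2^{\,l-i}\le\frac{12}{\beta q}\Big(\frac34\Big)^i . \tag{7}$$

We may therefore take $R=24(3/4)^i/(\beta q)$ for $I_{i,q}$. For fixed $i$ these intervals are disjoint, so

$$\sum_q\operatorname{osc}(I_{i,q})\le\Big(\frac34\Big)^{i/2}\sqrt{24H_nE/\beta}\qquad(i\ge1). \tag{8}$$

A node of $J_i$ lies in $I_{l,1}$ for some $l\ge i$. Join it to $2^l$ as above, and then to $2^i$ by the edges $e_{s,1}$ with $i\le s<l$. By (3) and (7), the resistance is at most

$$\frac{12}\beta\Big(\frac34\Big)^l+\frac{24}\beta\Big[\Big(\frac34\Big)^i-\Big(\frac34\Big)^l\Big]\le\frac{24}\beta\Big(\frac34\Big)^i .$$

Hence

$$\operatorname{osc}(J_i)\le\Big(\frac34\Big)^{i/2}\sqrt{48E/\beta}\qquad(i\ge0). \tag{9}$$

We have $\sum_{i\ge0}(3/4)^{i/2}<7.5$ and $7.5(\sqrt{24}+\sqrt{48})<90$. Adding (6), (8) and (9), the ladder and tree edges together satisfy $\sum|\Delta_e|\le90\sqrt{H_nE/\beta}$. Therefore

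$$\sum_e\ell_e|\Delta_e|\le\sqrt{BF}+90\sqrt{\beta H_nE}\le\sqrt{B+8100\,\beta H_n}\,\sqrt{F+E},$$

and (5) completes the proof. ∎

We can now state the main result, for arbitrary worst cases.

**Theorem 2:** *For every target and all bounded run-time distributions, there is a policy whose reachable states all satisfy*

$$\|z\|_1\le\frac B2+4052\,\beta H_n . \tag{10}$$

*If every $\beta_a$ exceeds $\beta/2$, the policy can be chosen to satisfy also*

$$\sum_a\frac{z_a^2}{\beta_a}\le\frac B4+2025\,\beta H_n . \tag{11}$$

*Proof:* By Lemma 1, it suffices to give a dispatch network with these guarantees.

If every $\beta_a$ exceeds $\beta/2$, use the network of Section 5.2 and apply Lemmas 3 and 5 with $\sigma_a=z_a/\beta_a$. Writing $Q$ for the left-hand side of (11), we obtain $Q\le\frac12\sqrt{B+8100\beta H_n}\sqrt Q$, which is (11). The inequality $|z_a|\le\beta_a/4+z_a^2/\beta_a$ then gives (10).

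In general, let class $i\ge0$ consist of the threads with $2^{-i-1}\beta<\beta_a\le2^{-i}\beta$, and let $B^{(i)}$ be the sum of their worst cases. Build the network of Section 5.2 for each non-empty class, with its shares normalised. Add a new root, with an edge to class $i$ whose bound is $2^{-i}\beta$ and whose probability is the total share of the class. This network realises $u$.

Take $\sigma_a=\operatorname{sign}(z_a)$ in Lemma 3. The new edges have $|\Delta_e|\le2$, so they contribute at most $2\beta$ to the bound. By Lemma 5, class $i$ contributes at most

$$\frac12\sqrt{B^{(i)}\big(B^{(i)}+8100\cdot2^{-i}\beta H_n\big)}\le\frac{B^{(i)}}2+2025\cdot2^{-i}\beta H_n .$$

Summing over $i$ gives (10). ∎

## 6 Limits on tube radius

### 6.1 Arbitrary targets

The run-times can leave every thread half a run out of phase with the target at the same moment.

**Theorem 3:** *For an aperiodic workload and any target, $\rho^*\ge\sum_a\lfloor\beta_a/2\rfloor-\beta/2$.*

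*Proof:* Take a policy with bounded deviation and apply Lemma 2 with $r_a=\lfloor\beta_a/2\rfloor$. Let $L$ be a large multiple of $k\prod_a\beta_a$, so that $Lu_a$ is a multiple of $\beta_a$. Some state $x$ on the trajectory has $|\,\|x\|_1-L\,|\le\beta/2$. For that state, $|x_a-Lu_a|\ge\lfloor\beta_a/2\rfloor$ for every $a$. Finally, $\|z(x)\|_1\ge\|x-Lu\|_1-\beta/2$. ∎

For aperiodic workloads with even worst cases, Theorems 2 and 3 give $\rho^*=B/2+O(\beta\log n)$ for every target.

### 6.2 Widely separated targets

When the shares are of very different magnitudes, the scheduler must fix the error of a rarely run thread before the phases of the more frequent threads are determined. The following game captures this.

In each of $R\ge1$ rounds, an adversary names $\phi\in[0,1]$ and the scheduler answers $\xi=-\phi$ or $\xi=1-\phi$. Let $S=\sum|\xi|$ and $D=\sum\xi$ be the running totals. The *score* $S+|D|$ is twice the larger of the total positive and total negative answers, so it never decreases.

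**Lemma 6:** *The adversary can force a score of at least $R/2+\frac18\ln(R+1)-\frac12$.*

*Proof:* Define $A_0=3$ and

$$A_r=A_{r-1}\frac{A_{r-1}+1}{A_{r-1}-1}=A_{r-1}+2+\frac2{A_{r-1}-1},\qquad G_r=\frac r2+\frac14\sum_{i<r}\frac1{A_i}.$$

The recurrence gives $A_r\le A_{r-1}+3$ and $G_r\le(A_r-3)/4$.

With $r\ge1$ rounds left, put $\kappa=1/(A_{r-1}+1)$. As long as $\kappa|D|\le\frac12$, the adversary names $\phi=\frac12+\kappa D$. The answer is then $\xi=\pm\frac12-\kappa D$, so

$$|\xi|-\tfrac12=-2\kappa D(\xi+\kappa D).$$

With $D'=D+\xi$, this rearranges to

$$|\xi|-\tfrac12+\kappa D'^2=\kappa\xi^2+\kappa(1-2\kappa)D^2 .$$

Substitute $\xi^2\ge(|\xi|-\frac12)+\frac14$ and divide by $1-\kappa$. Since $\kappa/(1-\kappa)=1/A_{r-1}$ and $(1-2\kappa)/A_{r-1}=1/A_r$, we obtain

$$|\xi|+\frac{D'^2}{A_{r-1}}\ge\frac{D^2}{A_r}+\frac12+\frac1{4A_{r-1}} .$$

Thus $S+D^2/A_r+G_r$, which starts at $G_R$, does not decrease in these rounds.

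Consider the first moment at which $r=0$ or $\kappa|D|>\frac12$. At least one round has been played, and the condition held before that round, so $|D|\le(A_r+1)/2+1$. We also have $|D|\ge A_r/2-\frac32$. This is trivial if $r=0$, and otherwise follows from $|D|>(A_{r-1}+1)/2$. Hence

$$|D|-\frac{D^2}{A_r}=\frac{A_r}4-\frac{(|D|-A_r/2)^2}{A_r}\ge\frac{A_r-3}4\ge G_r .$$

The score is therefore already at least $G_R$, and any remaining rounds may be played arbitrarily.

It remains to estimate $G_R$. The recurrence gives $2i+3\le A_i\le2i+3+H_i$, where $H_0=0$ and $H_i\le2\sqrt i$. So

$$\sum_{i<R}\frac1{A_i}\ge\sum_{i<R}\frac1{2i+3}-\sum_{i\ge1}\frac{2\sqrt i}{(2i+3)^2}\ge\frac12\ln\frac{2R+3}3-\frac32\ge\frac12\ln(R+1)-2 .$$

This gives the stated bound. ∎

A single fixed target can simulate the game, with the adversary's moves made by choosing when to look at the schedule.

**Theorem 4:** *Let $M=n(n+4)$, let $u_j=M^{-j}$ for $j<n$, and let $u_n$ be the remaining share. For any run-time distributions whose worst cases all equal $\beta$,*

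$$\rho^*\ge\beta\Big(\frac n2+\frac18\ln n-3\Big).$$

*Proof:* Follow the trajectory on which every run lasts $\beta$, and rescale so that $\beta=1$. There is then a state at every integer time $t$. We may assume that $\|z\|_1\le n$ throughout, since otherwise we are done. In particular, $|z_j|\le n/2$.

We play $n-1$ rounds, for $j=n-1,\dots,1$. At the start of round $j$ we hold a window of times $[s,s+M^j)$, where $M^j$ divides $s$. Initially $s=0$. Split the window into $M$ cells of length $M^{j-1}$, and let $\phi$ be the adversary's move from Lemma 6.

On at least $M/n-1=n+3$ of the cells, $|(t-s)/M^j-\phi|\le1/n$ holds throughout. Over the whole window $u_jt$ grows by at most one, so $x_j$ grows by at most $n+1$. Hence $x_j$ is constant on one of these cells, which becomes the next window.

On that cell $z_j=K-(t-s)/M^j$ for a fixed integer $K$. If $K\le0$, then $z_j\le-\phi+1/n$, and we record the answer $-\phi$. If $K\ge1$, then $z_j\ge1-\phi-1/n$, and we record $1-\phi$.

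At a time in the final window, all $n-1$ of these inequalities hold together. The positive part of $z$ has total at least that of the positive answers minus one, and likewise for the negative part. So $\|z\|_1$ is at least the score minus two. Lemma 6 with $R=n-1$ finishes the proof. ∎

**Corollary 1:** *For any run-time distributions whose worst cases all equal $\beta$, as $n\to\infty$,*

$$\sup_u\rho^*=\beta\Big(\frac n2+\Theta(\log n)\Big).$$

*The corresponding optimal worst-case bound on $\|z\|_2^2$ is $\beta^2(n/4+\Theta(\log n))$. The implied constants are absolute.*

*Proof:* Theorem 2 gives both upper bounds. Theorem 4 and the inequality $z_a^2\ge\beta|z_a|-\beta^2/4$ give the lower bounds. ∎

## 7 Discussion

*Verification:* Theorem 1 limits what wrapping can achieve. For an aperiodic workload with a common worst case $\beta$, every evaluation set that ESPI builds from the initial state $0$ has at least $k\beta^{n-1}$ states. Ten threads with equal shares and run-times from 1 to 10 already need $10^{10}$ states, whatever the policy.

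Algorithm 1 gives its guarantee without enumerating states. It uses $O(n)$ counters and $O(n)$ arithmetic operations per dispatch, and needs only the target and the worst cases. Its analysis applies unchanged to real-valued shares and run-times. The memoryless policy obtained from it by Lemma 1 need not have a short description.

*The two sizes differ:* for an aperiodic workload, the proof of Theorem 1 shows that the stride policy reaches every wrapped state satisfying (2). With a common worst case, this includes $(0,\beta-1,\dots,\beta-1)$, whose total deviation is at least $2u_1(n-1)(\beta-1)$. When $u_1$ is near one and $n$ and $\beta$ are large, stride scheduling thus has the fewest states but nearly four times the optimal radius.

*Apportionment:* with unit run-times, a schedule allocates seats to $n$ parties one at a time and never withdraws a seat. This property is called house monotonicity (Balinski and Young, 2001). For a single house size, total deviation $n/2$ is always attainable, because an unbiased rounding of quotas with fractional parts $\phi_a$ has expected deviation $\sum_a2\phi_a(1-\phi_a)\le n/2$. Equal shares show that this is tight for even $n$. By Corollary 1, house monotonicity raises the worst-case total deviation by $\Theta(\log n)$ seats.

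*Constants:* we have not optimised the constant in Theorem 2, and the bound improves on earlier ones only for large $n$. For equal worst cases and moderate $n$, a simpler network does better. Keep only the level-zero ladder edges, with weights $B_j$, and use a balanced binary entry tree. Equation (5) and Lemma 4 still hold, and $c_j$ is now the mean of $\sigma_1,\dots,\sigma_j$.

For $|\sigma_a|\le1$, the exit edges contribute at most $B$ to $\sum_e\ell_e|\Delta_e|$. Since $|c_j-c_{j-1}|\le2/j$, the ladder and each level of the tree contribute at most $2\beta H_n$. The radius is therefore at most $\beta\big(n/2+H_n(1+\lceil\log_2n\rceil)\big)$.

## 8 Conclusions and future work

We have measured the closure of a scheduling policy in two ways. For aperiodic workloads, its least cardinality is given by an exact formula and is attained by stride scheduling. Its least radius is at most half the sum of the worst-case run-times plus $O(\beta\log n)$. For equal worst cases and the hardest targets, both the leading constant and the order of the remainder are optimal.

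Three questions remain open. The coefficient of $\ln n$ in Corollary 1 is at least $1/8$ in the 1-norm, but we have not determined it. For small odd worst cases, Theorems 2 and 3 leave a gap at individual targets. Finally, we do not know whether one policy can always have both the fewest states and an asymptotically optimal radius.
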